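\documentclass[twocolumn, amssymb, nobibnotes, aps, pra, 10pt]{revtex4-2}
\usepackage{bbm,bm,mathtools,amssymb,amsthm,braket}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\Id}{\mathbbm{1}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ra}{\mathcal{R}}
\newcommand{\Od}{\mathcal{O}}
\newcommand{\sym}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Estimating Bell diagonal states with and without magic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bell diagonal states are mixtures of stabilizer states, and the measurement that estimates them best is a Clifford circuit. This work shows that two network nodes can nevertheless need many non-Clifford gates to estimate them optimally. If one node is limited to stabilizer operations and a combined budget of $\nu\le N$ ebits and $T$ gates, the minimax Hilbert-Schmidt risk over all collective and adaptive protocols on $N$ copies is $9/[4(N+2\nu)]$ to leading order. For an open set of entangled states, including the Werner states with fidelity between $1/2$ and $5/8$, $\Theta(N)$ $T$ gates are necessary and sufficient to reach the quantum Cram\'er-Rao bound by local operations and classical communication. For isotropic states of large dimension we determine the optimal stabilizer risk, which $T$ gates can lower by an unbounded factor.
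\end{abstract}

\maketitle

\section{Introduction}

A network of error-corrected quantum devices has two kinds of expensive resources. Entanglement is needed for anything beyond local operations and classical communication (LOCC), and magic states are needed for anything beyond stabilizer operations~\cite{Bravyi2005}. The standard routines for handling noisy Bell pairs, such as twirling, recurrence, hashing, and teleportation, use no magic~\cite{Bennett1996a,Bennett1996b}. One might expect the same of the characterization of these pairs.

Kaufmann, Quadeer, and Elkouss studied this characterization for Bell diagonal states~\cite{Kaufmann2025}. They showed that Bell state measurements meet the quantum Cram\'er-Rao bound and that local Pauli parity checks have three times the risk, and they left collective and adaptive strategies open. Both measurements are stabilizer operations, as are the two-copy measurements of the distillation-based estimator of Ref.~\cite{Casapao2024}. We ask whether this is a real restriction: can parity checks, applied to many copies at once and chosen adaptively, do as well as general LOCC, and if not, how much magic is missing?

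Earlier work treats the two restrictions separately. LOCC is asymptotically as good as a global measurement for entangled pure states~\cite{Matsumoto2007}, and it meets the one-parameter bound for pure states and certain states of rank two~\cite{Zhou2020}. Collective error counting with a small entangled ancilla improves the verification of noisy pairs~\cite{Miguel2022}. On the side of magic, there are limits on state discrimination with classically simulable measurements~\cite{Zhu2024} and bounds on the number of $T$ gates that make one measurement informationally complete~\cite{LoMonaco2025}. Closest in method are Girish \emph{et al.}~\cite{Girish2025}, who bound the magic of circuits for Boolean functions by simulating them with parity queries. Their adaptive bound also charges for mid-circuit measurements, which are free in our setting.

After fixing notation, we show that any protocol with one stabilizer node reduces to a sequence of commuting parity checks, and that a $T$ gate at this node is worth at most one ebit. The central step is a sharp inequality for the variance that such checks leave unresolved. It gives the exact minimax risk and a lower bound that extends into the entangled states. Next, we construct a protocol that meets the quantum Cram\'er-Rao bound with $O(N)$ $T$ gates, which matches the lower bound up to a constant. Finally, we treat isotropic states of large dimension, where our upper and lower bounds on the stabilizer risk coincide.

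\section{Preliminaries}

This section introduces the labels of Bell states, the class of protocols, and the known statistical and distillation tools that we use.

\subsection{Bell diagonal states}

We index the Pauli matrices $\sigma_a$ by $a\in V=\F_2^2$, with $\sigma_0=\Id$. The symplectic form $\sym{p}{a}\in\F_2$ is $0$ if $\sigma_p$ and $\sigma_a$ commute and $1$ otherwise. The Bell states are $\Psi_a=(\sigma_a\otimes\Id)\Psi_0(\sigma_a\otimes\Id)$, where $\Psi_0$ is an ebit, the projector onto $(\ket{00}+\ket{11})/\sqrt2$. The operator $\sigma_p\otimes\sigma_p^\intercal$ has the eigenvalue $s_p(a)=(-1)^{\sym{p}{a}}$ on $\Psi_a$. The same notation is used for strings in $V^m$.

A Bell diagonal state $\rho=\sum_a\theta_a\Psi_a$ is entangled exactly when its largest weight $\theta_{\max}$ exceeds $1/2$~\cite{Bennett1996b}. Holding $N$ copies amounts to holding $\Psi_z$ for a string $z\in V^N$ of independent labels with law $\bm\theta$. Let $X_a$ be the number of occurrences of $a$ in $z$, and let $S_p=\sum_k s_p(z_k)$. Then
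\begin{equation}
\label{eq:fourier}
X_a=\frac14\Bigl[N+\sum_{p\ne0}s_p(a)S_p\Bigr],
\end{equation}
and by Parseval's identity, for any distribution of $z$,
\begin{equation}
\label{eq:parseval}
\sum_a\var X_a=\frac14\sum_{p\neq0}\var S_p .
\end{equation}

\subsection{Stabilizer protocols}

Stabilizer operations consist of preparing $\ket0$, applying Clifford gates, measuring in the computational basis, and tossing coins, all under arbitrary classical control. A \emph{$\nu$-stabilizer protocol} is an LOCC protocol, with finitely many rounds and outcomes, in which Alice uses only stabilizer operations and Bob is unrestricted. Besides her halves of the $N$ copies, Alice holds $\nu$ qubits that start in an arbitrary joint state with Bob's laboratory, independent of $\bm\theta$.

A $T$ gate can be applied by consuming one magic qubit~\cite{Bravyi2005}. A protocol that uses $E$ ebits and at most $\tau$ $T$ gates at Alice's node is therefore a $\nu$-stabilizer protocol with $\nu=E+\tau$. Since $\rho$ is symmetric, the roles of the nodes can be exchanged.

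A \emph{parity strategy} on $m$ pairs asks for values $\sym{p_1}{z},\sym{p_2}{z},\dots$ of a string $z\in V^m$. Each $p_j\in V^m$ may depend on coins and on earlier answers, subject to $\sym{p_i}{p_j}=0$ for all $i<j$. The nodes implement a query by measuring $\sigma_{p_j}$ and $\sigma_{p_j}^\intercal$ and multiplying their outcomes. The parity checks of Ref.~\cite{Kaufmann2025} are the queries supported on one pair.

We use two standard facts about distillation by stabilizer operations~\cite{Bennett1996a,Bennett1996b}.

\emph{(H) Hashing.} If the label string of $m$ pairs lies in a known list $\mathcal L$, then $r\le m$ uniformly random, linearly independent, commuting queries identify it except with probability $|\mathcal L|2^{-r}$, and they leave $m-r$ ebits.

\emph{(D) Distillation.} For every $\epsilon>0$ there are $c>0$ and protocols independent of $\bm\theta$ that turn $K$ copies of any Bell diagonal state with $\theta_{\max}\ge1/2+\epsilon$ into $\lfloor cK\rfloor$ ebits with error $O(e^{-cK})$.

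For the uniformity in (D), one finds the dominant label with parity checks, twirls, and runs enough recurrence rounds to raise the fidelity $1/2+\epsilon$ above $0.95$. Then (H) is applied to the at most $2^{0.63m}$ strings with at most $m/10$ nonzero labels.

\subsection{Estimation risk}

As in Ref.~\cite{Kaufmann2025}, the risk is the mean squared Hilbert-Schmidt distance, $R(\bm\theta)=\E\sum_a(\hat\theta_a-\theta_a)^2$. Bell state measurements with $\hat\theta_a=X_a/N$ meet the quantum Cram\'er-Rao bound
\begin{equation}
\label{eq:qcrb}
R=\frac{v(\bm\theta)}{N},\qquad v(\bm\theta)=1-\sum_a\theta_a^2 .
\end{equation}
Ordered parity checks, with $N/3$ copies measured in each basis, have $R=3v/N$. To include biased estimators, we describe a sequence of protocols by its local asymptotic risk
\begin{equation}
\Ra(\bm\theta)=\inf_{\mathcal U}\,\limsup_{N\to\infty}\,\sup_{\bm\theta'\in\mathcal U}NR(\bm\theta'),
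\end{equation}
where $\mathcal U$ runs over the neighborhoods of $\bm\theta$. The sequence is \emph{efficient} at a full-rank $\bm\theta$ if $\Ra(\bm\theta)=v(\bm\theta)$.

\subsection{Cram\'er-Rao and van Trees bounds}

Let $Y$ be the record of a protocol. For a set $A$ of labels, let $R_A$ be the part of the risk that comes from $a\in A$, and put
\begin{equation}
v_A=\sum_{a\in A}\theta_a(1-\theta_a),\quad
\Lambda_A=\sum_{a\in A}\E\var(X_a|Y).
\end{equation}
We drop the subscript when $A=V$. Write $\theta_a=e^{\eta_a}/\sum_be^{\eta_b}$ and $\partial_a=\partial/\partial\eta_a$, so that $\partial_a\theta_a=\theta_a(1-\theta_a)$. The law of $Y$ given $z$ does not depend on $\bm\theta$. Hence $\partial_a\log\Pr(Y)=\E(X_a|Y)-N\theta_a$, and the variances of these scores sum over $A$ to $Nv_A-\Lambda_A$. An unbiased estimator satisfies $\sum_{a\in A}\E[(\hat\theta_a-\theta_a)\partial_a\log\Pr(Y)]=v_A$, and the Cauchy-Schwarz inequality gives
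\begin{equation}
\label{eq:cr}
R_A\ge\frac{v_A^2}{Nv_A-\Lambda_A}.
\end{equation}

For an arbitrary estimator, take a smooth prior $\pi(\bm\eta)$ that vanishes at infinity and has $I_\pi=\E|\nabla\log\pi|^2<\infty$. Integration by parts gives the same identity on average, with $\pi\Pr(Y)$ in place of $\Pr(Y)$. This yields the van Trees inequality~\cite{Gill1995}
\begin{equation}
\label{eq:vt}
\bar R_A\ge\frac{\bar v_A^2}{N\bar v_A-\bar\Lambda_A+I_\pi},
\end{equation}
where bars denote averages over $\pi$. Suppose that the sets $A$ partition $V$ and that $\Lambda_A\ge N\ell_A-o(N)$ uniformly near a full-rank $\bm\theta$, with $\ell_A<v_A$ continuous. Priors of shrinking compact support then give
\begin{equation}
\label{eq:local}
\Ra(\bm\theta)\ge\sum_A\frac{v_A^2}{v_A-\ell_A}.
\end{equation}
It is enough for the hypothesis to hold along a subsequence. The choice $\ell_A=0$ shows that $\Ra\ge v$ always.

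\section{Results}

We first show that a single stabilizer node confines the whole protocol to parity checks. The bookkeeping in the proof is that of Pauli-based computation~\cite{Bravyi2016}.

\begin{lemma}[Reduction to parity checks]
\label{lem:reduction}
The record of a $\nu$-stabilizer protocol on $\Psi_z$ can be simulated exactly by a parity strategy on $m=N+\nu$ pairs with label string $(z,0,\dots,0)$.
\end{lemma}

\begin{proof}
Bob can prepare the resource state himself and teleport Alice's share, which requires only Pauli corrections from her. We may therefore assume that the resource is $\nu$ ebits, and we write $z$ for the padded string.

Let $y$ be the list of all outcomes and coins of both nodes up to some moment. We claim that Alice's accumulated Kraus operator has the form
\begin{equation}
\sqrt c\;C\,(\Pi\otimes\ket{0\cdots0}),
\end{equation}
where $c\ge0$, $C$ is a Clifford unitary, and $\Pi$ projects her $m$ input qubits onto a joint eigenspace of independent commuting operators $\sigma_{p_1},\dots,\sigma_{p_j}$. Only measurements could change this form. Let $P$ be the measured Pauli operator, pulled back through $C$. If $P$ anticommutes with a stabilizer $P'$ of the range of $\Pi\otimes\ket{0\cdots0}$, then $(\Id\pm P)/2$ acts on this range as $2^{-1/2}$ times the Clifford unitary $(P'\pm P)/\sqrt2$. Otherwise, $P$ acts there as an operator $\pm\sigma_p$ on the input, with $\sym{p_i}{p}=0$ for all $i\le j$. Its outcome is fixed if $p$ lies in the span of the $p_i$. If it does not, we set $p_{j+1}=p$. This proves the claim.

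With $E_B$ denoting Bob's accumulated measurement effect,
\begin{equation}
\Pr(y|z)=c\,\tr[(\sigma_z\Pi\sigma_z\otimes E_B)\Psi_0^{\otimes m}],
\end{equation}
which depends on $z$ only through $\sym{p_1}{z},\dots,\sym{p_j}{z}$. The record can thus be generated one symbol at a time from ratios of these probabilities, if $\sym{p_{j+1}}{z}$ is requested whenever a new $p_{j+1}$ appears. Each $p_{j+1}$ is determined by the preceding record, so this is a parity strategy.
\end{proof}

In particular, exchanging one of Alice's $T$ gates for an ebit never makes a protocol worse, and magic at Bob's node alone is of no use.

\subsection{Collective parity checks}

Adaptive collective checks can be more economical than single-copy checks. Suppose we ask whether $s_p(z_1)=s_p(z_2)$. If the signs differ, they cancel in $S_p$ and no second query is needed. Iterating this familiar trick sums $N$ uniform signs with about $2N/3$ queries~\cite{Alonso1997}. In general, a parity decision tree of depth $m$ resolves at most $2m$ of the variance of such a sum~\cite[Lemma~3.1]{Blais2015}. Here $m\ge N$, so this bound says nothing about $S_p$. The following inequality uses the fact that the queries commute.

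\begin{lemma}[Unresolved variance]
\label{lem:variance}
Let $z$ be uniform on a coset of a subspace $U\subseteq V^m$. Let $\Gamma_1,\dots,\Gamma_b$ be disjoint subsets of $V^m$ such that, in $\F_2$,
\begin{equation}
\label{eq:frame}
\sum_{c=1}^b\sum_{w\in\Gamma_c}\sym{w}{u}\sym{w}{u'}=\sym{u}{u'}
\quad\forall\,u,u'\in U,
\end{equation}
and put $F_c=\sum_{w\in\Gamma_c}(-1)^{\sym{w}{z}}$. Then the record $Y$ of any parity strategy satisfies
\begin{equation}
\sum_{c=1}^b\E\var(F_c|Y)\ge2(\dim U-m).
\end{equation}
\end{lemma}

\begin{proof}
The idea is to group the signs whose relative values are known. A group of odd size cannot cancel, and commutation forces many such groups to become unobservable.

We fix the coins and omit dependent queries. Further queries only lower the left-hand side, so we may assume that exactly $m$ independent queries are made. Define
\begin{equation}
\begin{aligned}
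U_j&=\{u\in U:\sym{p_i}{u}=0\text{ for all }i\le j\},\\
D_j&=U\cap\operatorname{span}(p_1,\dots,p_j).
\end{aligned}
\end{equation}
Given the first $j$ answers, $z$ is uniform on a coset of $U_j$. The span of all $m$ queries is its own symplectic complement, so
\begin{equation}
\label{eq:chain}
0=D_0\subseteq\dots\subseteq D_m=U_m\subseteq\dots\subseteq U_0=U .
\end{equation}

\emph{Step 1: odd classes contribute variance.} A \emph{$j$-class} is a maximal subset $K$ of one $\Gamma_c$ whose members $w$ define the same functional $\lambda_K=\sym{w}{\cdot}$ on $U_j$. On the coset of $U_j$ that contains $z$, the sum $F_K=\sum_{w\in K}(-1)^{\sym{w}{z}}$ is an integer multiple of the character belonging to $\lambda_K$. Thus $F_K^2$ is determined by the first $j$ answers, and $F_K^2\ge1$ if $|K|$ is odd. Different $j$-classes in the same $\Gamma_c$ give orthogonal functions on this coset.

Let $Z_j$ be the sum of $F_K^2$ over the $j$-classes whose functional does not vanish on $D_j$. Then $Z_0=0$, and $Z_m=\sum_c\var(F_c|Y)$ because $D_m=U_m$.

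Condition on the first $j-1$ answers. They determine $p_j$, and hence $U_j$ and $D_j$. Call a $(j-1)$-class \emph{new at step $j$} if its functional vanishes on $D_{j-1}$ but not on $D_j$. Each $j$-class counted in $Z_j$ is a union of $(j-1)$-classes, and the classes that occur are exactly those counted in $Z_{j-1}$ and the new ones. By orthogonality, the conditional expectation of $Z_j-Z_{j-1}$ is the sum of $F_K^2$ over the new classes. Let $\Od_j$ be the set of new classes of odd size, and let $\Od=\bigcup_j\Od_j$, a disjoint union. Summing over $j$ gives
\begin{equation}
\label{eq:odd}
\sum_c\E\var(F_c|Y)\ge\E|\Od| .
\end{equation}

\emph{Step 2: there are many odd classes.} Fix a complete run of the strategy. Every $w\in\bigcup_c\Gamma_c$ that is not orthogonal to $D_j$ lies in exactly one class that is new at some step $i\le j$. Let $x\in D_j$ and $u\in U_{j-1}$. Both lie in $U_{i-1}$, so $\sym{w}{x}\sym{w}{u}$ is constant on that class. Classes of even size therefore cancel in Eq.~\eqref{eq:frame}, leaving
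\begin{equation}
\label{eq:oddframe}
\sym{x}{u}=\sum_{i\le j}\sum_{K\in\Od_i}\lambda_K(x)\lambda_K(u).
\end{equation}

In each step, $\dim D_j$ rises by at most one and $\dim U_j$ falls by at most one. Let $j_1<\dots<j_g$ be the steps in which both happen. Equation~\eqref{eq:chain} implies $m+g\ge\dim U$. Choose $x_r\in D_{j_r}\setminus D_{j_r-1}$ and $u_r\in U_{j_r-1}\setminus U_{j_r}$. The vector $x_r$ is $p_{j_r}$ plus a combination of earlier queries, so $\sym{x_r}{u_r}=1$, whereas $\sym{x_s}{u_r}=0$ for $s<r$.

Define $\xi_r,\zeta_r\in\F_2^{\Od}$ as follows. For $K\in\Od_i$ with $i\le j_r$, their entries are $\lambda_K(x_r)$ and $\lambda_K(u_r)$, and all other entries are zero. Every entry of $\xi_r$ equals $\lambda_K(x_r)$, since classes that are new after step $j_r$ vanish on $D_{j_r}$. For $s\le r$, Eq.~\eqref{eq:oddframe} with $j=j_r$ gives
\begin{equation}
\xi_s\cdot\zeta_r=\sym{x_s}{u_r},\qquad
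\xi_s\cdot\xi_r=\sym{x_s}{x_r}=0 .
\end{equation}
By the first relation, $\xi_r$ is not in the span of $\xi_1,\dots,\xi_{r-1}$. By the second, the span of all $\xi_r$ is contained in its orthogonal complement. A self-orthogonal binary code of dimension $g$ has length at least $2g$, so $|\Od|\ge2g\ge2(\dim U-m)$. Inserting this into Eq.~\eqref{eq:odd} completes the proof.
\end{proof}

\subsection{Risk of stabilizer protocols}

To apply Lemma~\ref{lem:variance}, we write the noise as a mixture of full and partial erasures. The resulting bound involves
\begin{equation}
\kappa(\bm\theta)=\min\bigl\{4\theta_{\min},\;1-2(\theta_{\max}-\theta_{\min})\bigr\}.
\end{equation}
We write $x_+=\max\{x,0\}$.

\begin{theorem}[Stabilizer Cram\'er-Rao bound]
\label{thm:lower}
For $N$ copies of a full-rank Bell diagonal state, every $\nu$-stabilizer protocol has $\Lambda\ge(N\kappa-\nu)_+/2$. Unbiased estimators therefore satisfy
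\begin{equation}
\label{eq:finite}
R(\bm\theta)\ge\frac{v^2}{Nv-(N\kappa-\nu)_+/2}.
\end{equation}
For arbitrary estimators and $\varrho=\liminf\nu/N$,
\begin{equation}
\label{eq:asym}
\Ra(\bm\theta)\ge\frac{v^2}{v-(\kappa-\varrho)_+/2}.
\end{equation}
\end{theorem}

\begin{proof}
We decompose $\bm\theta$ into uniform distributions on affine subspaces of $V$. These subspaces are $V$ itself, the pairs of labels, and the single labels. Give $V$ the weight $4\theta_{\min}$. The remainder has masses $b_1\ge b_2\ge b_3\ge0$ on three labels. If $b_1\le b_2+b_3$, it is a mixture of pairs, where $\{i,j\}$ has the weight $b_i+b_j-b_k$ and $k$ is the third index. Otherwise, we give $\{1,2\}$ the weight $2b_2$, $\{1,3\}$ the weight $2b_3$, and $\{1\}$ the weight
\begin{equation}
b_1-b_2-b_3=2\theta_{\max}+2\theta_{\min}-1 .
\end{equation}
In both cases the mean dimension is $1+4\theta_{\min}-(b_1-b_2-b_3)_+=1+\kappa$.

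Generate each $z_k$ by first drawing such a subspace, and let $G$ be the list of the $N$ subspaces. Given $G$, the padded string is uniform on a coset of a subspace $U\subseteq V^N\times\{0\}$, and $\E\dim U=N(1+\kappa)$.

For $p\ne0$, let $\Gamma_p$ consist of the $N$ strings that equal $p$ on one of the first $N$ pairs and $0$ elsewhere, so that $F_p=S_p$. Equation~\eqref{eq:frame} holds because $\sum_{p\ne0}\sym{p}{a}\sym{p}{a'}=\sym{a}{a'}$ on $V$. Indeed, the sum has two nonzero terms if $a=a'\ne0$ and one if $a$ and $a'$ are distinct and nonzero. Conditioning on $G$ and on the full record of the simulating strategy can only lower the expected variance. Lemmas~\ref{lem:reduction} and~\ref{lem:variance} and Eq.~\eqref{eq:parseval} thus give
\begin{equation}
\Lambda\ge\tfrac14\cdot2\,[N(1+\kappa)-(N+\nu)]=\tfrac12(N\kappa-\nu).
\end{equation}
Since $\Lambda\ge0$ and $v\ge3\theta_{\min}>\kappa/2$, the risk bounds follow from Eqs.~\eqref{eq:cr} and~\eqref{eq:local}.
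\end{proof}

The bound is tight at the completely mixed state for every budget $\nu\le N$.

\begin{corollary}[Minimax risk]
\label{cor:minimax}
Let $0\le\nu\le N$. As $N\to\infty$, the smallest worst-case risk of a $\nu$-stabilizer protocol is
\begin{equation}
\inf\,\sup_{\bm\theta}R(\bm\theta)=\frac{9+o(1)}{4(N+2\nu)} .
\end{equation}
\end{corollary}

\begin{proof}
It suffices to consider subsequences along which $\nu/N\to\varrho$. At the completely mixed state, $v=3/4$ and $\kappa=1$, so Eq.~\eqref{eq:asym} gives $\Ra\ge9/[4(1+2\varrho)]$.

For the upper bound, the nodes spend $\nu$ ebits on teleportation, measure $\nu$ copies in the Bell basis, and perform ordered parity checks on the rest. Each mean $\E s_p$ is then estimated from $N'=\nu+\lfloor(N-\nu)/3\rfloor$ samples. Direct inversion has the risk $\frac14\sum_{p\neq0}[1-(\E s_p)^2]/N'\le3/(4N')$.
\end{proof}

For $\nu=o(N)$, the ordered parity checks of Ref.~\cite{Kaufmann2025} are thus asymptotically minimax among all stabilizer protocols. A gap to Bell state measurements also remains in the average risk over the uniform prior, where those measurements achieve $3/(5N)$.

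\begin{corollary}[Uniform prior]
For $\nu=o(N)$, the average risk of a $\nu$-stabilizer protocol over the uniform prior is at least $[576/835-o(1)]/N\approx0.69/N$.
\end{corollary}

\begin{proof}
The uniform prior arises when the $e^{\eta_a}$ are independent standard exponential variables, which gives $I_\pi=4$ and $\bar v=3/5$. By the usual representation of uniform spacings, $\theta_{\min}=w_4/4$ and $\theta_{\max}=\sum_{i=1}^4w_i/i$ with $\bm w$ uniform on the simplex. Hence $\kappa=w_4-(w_1-w_3/3)_+$. Write $\bm w$ as independent standard exponentials $g_i$ divided by their sum, which has mean $4$ and is independent of $\bm w$. Then
\begin{equation}
\E\kappa_+=\tfrac14\E\,e^{-(g_1-g_3/3)_+}=\tfrac14\bigl(\tfrac14+\tfrac34\cdot\tfrac12\bigr)=\tfrac5{32}.
\end{equation}
Thus $\bar\Lambda\ge5N/64-\nu/2$, and Eq.~\eqref{eq:vt} gives the claim.
\end{proof}

We have $\kappa>0$ for all full-rank states with $\theta_{\max}-\theta_{\min}<1/2$. This set contains all full-rank separable states and an open set of entangled states. For a Werner state of fidelity $F\ge1/4$, we find $\kappa=(5-8F)/3$. Just above $F=1/2$, the bound of Eq.~\eqref{eq:asym} with $\varrho=0$ is close to $4/3$ times the quantum Cram\'er-Rao bound.

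No such gap can hold for weak noise. If the Shannon entropy of $\bm\theta$ is below one bit, then (H), applied to the strings whose empirical entropy is at most slightly larger, recovers $z$ with exponentially small error. Stabilizer protocols with $\nu=0$ are then efficient. For Werner states this covers $F>0.811$.

\subsection{Protocols with $T$ gates}

We now show that a linear amount of magic closes the gap. The protocol combines the distributed queries of Buhrman, Cleve, and Wigderson~\cite{Buhrman1998} with the idea of Oshio, Wada, and Yamamoto~\cite{Oshio2025} of letting many shallow circuits add their phases coherently. Paying for the communication with the entanglement of the unknown state goes back to Ref.~\cite{Matsumoto2007}. What matters for the gate count is that each pair is addressed only a constant number of times.

We use two facts about circuits. A Pauli operator or controlled-NOT gate selected by an index with $B$ values can be applied with $O(B)$ $T$ gates~\cite{Babbush2018}. A single-qubit rotation can be approximated within $\delta$ with $O(\log(1/\delta))$ $T$ gates~\cite{Selinger2015}.

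\begin{theorem}[Linear magic suffices]
\label{thm:upper}
There are LOCC protocols that use stabilizer operations, $O(N)$ $T$ gates, and $o(N)$ ebits, and whose risk is $v(\bm\theta)/N+o(1/N)$ uniformly in $\bm\theta$. For every $\epsilon>0$, the same risk is achieved on the states with $\theta_{\max}\ge1/2+\epsilon$ without any ebits.
\end{theorem}

\begin{proof}
Let $L$ be the largest power of two with $L^{32}\le N$, and put
\begin{equation}
B=L^2,\qquad M=L^3,\qquad Q=L\sqrt N .
\end{equation}
After discarding fewer than $B$ copies, we may assume that the pairs form blocks of size $B$. Fix $z$ and $p\ne0$. We first measure $S_p$ approximately modulo $Q$ without changing $\Psi_z$.

Bob prepares a pointer in the uniform superposition of $\ket j$, $0\le j<M$. For each block, Alice prepares an index register in the uniform superposition $\ket+$ of $\ket k$, $1\le k\le B$. On a given block, let $J=\sum_ks_p(z_k)\ket k\!\bra k$ and $\phi_j=2\pi jB/Q$. The nodes can apply
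\begin{equation}
\label{eq:gate}
\sum_j\ket j\!\bra j\otimes e^{i\phi_jJ/2}
\end{equation}
as follows. Controlled on $k$, Alice flips a flag qubit if her $k$th qubit has $\sigma_p=-1$, and she teleports the index and the flag to Bob. He flips the flag if his $k$th qubit has $\sigma_p^\intercal=-1$, and he applies $e^{i\phi_j\sigma_z/2}$ to it. The flips are then undone, with the index and the flag teleported back. For given $j$ and $k$, the net operation is $\exp(i\phi_j\sigma_p\otimes\sigma_p^\intercal/2)$ on the $k$th pair, of which $\Psi_z$ is an eigenstate.

On each block, the nodes apply Eq.~\eqref{eq:gate}, then the reflection $2\ket+\!\bra+-\Id$, and then Eq.~\eqref{eq:gate} again. With $\mu=\bra+J\ket+$, the amplitude for the index to remain in $\ket+$ is
\begin{equation}
\begin{aligned}
&2\bra+e^{i\phi_jJ/2}\ket+^2-\bra+e^{i\phi_jJ}\ket+\\
&\quad=1+i\mu\sin\phi_j-2\mu^2\sin^2(\phi_j/2)\\
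&\quad=e^{i\mu\phi_j}+O(\phi_j^3).
\end{aligned}
\end{equation}
These amplitudes have modulus at most one, the block means $\mu$ sum to $S_p/B$, and $\phi_j\le2\pi L^4/\sqrt N$. The product over all blocks is therefore $e^{2\pi ijS_p/Q}$ up to an error $O(L^{10}/\sqrt N)=O(L^{-6})$. It follows that the pointer is within trace distance $O(L^{-3})$ of $M^{-1/2}\sum_je^{2\pi ijS_p/Q}\ket j$.

Bob measures the pointer in the Fourier basis. For the outcome $h$, let $\Delta$ be the distance between $hQ/M$ and $S_p$ modulo $Q$. For the ideal pointer, summing the geometric series shows that $h$ has probability at most $Q^2/(2M\Delta)^2$. For the actual pointer we obtain
\begin{equation}
\E\Delta^2\le\frac{Q^2}{4M}+O(Q^2L^{-3})=O(N/L).
\end{equation}

The nodes carry this out for all three $p$. They then perform ordered parity checks on the $N$ pairs and multiply the empirical means by $N$ to obtain $\tilde S_p$. By Hoeffding's inequality for $\tilde S_p$ and for $S_p$, we have $|\tilde S_p-S_p|\le Q/4$ except with probability $e^{-\Omega(L^2)}$. Let $\hat S_p$ be the number congruent to $hQ/M$ modulo $Q$ that is closest to $\tilde S_p$. Outside the exceptional event, $|\hat S_p-S_p|$ equals $\Delta$ if $\Delta<Q/4$ and is at most $3Q/4\le3\Delta$ otherwise. It is always $O(N)$, so $\E(\hat S_p-S_p)^2=O(N/L)$.

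Insert $\hat S_p$ into Eq.~\eqref{eq:fourier}, divide by $N$, and project onto the simplex. The resulting estimate is within root-mean-square distance $O(1/\sqrt{NL})$ of $\bm X/N$. The triangle inequality gives $R=v/N+o(1/N)$.

It remains to count resources. Each block needs $O(\log B)$ ebits, $O(B)$ $T$ gates for the flips and reflections, and $O(\log M)$ controlled rotations. The Fourier transforms need $O(\log^2M)$ further rotations. Approximating every rotation within $N^{-3}$ costs $o(N)$ $T$ gates in total and changes the risk by $O(N^{-2})$. The number of ebits is $O(NL^{-2}\log L)=o(N/L)$. If $\theta_{\max}\ge1/2+\epsilon$, then (D) supplies them from $\lceil N/L\rceil$ of the copies, which changes the risk by $o(1/N)$.
\end{proof}

Applying Theorem~\ref{thm:lower} to each node in turn and combining it with Theorem~\ref{thm:upper} answers the question of the Introduction.

\begin{corollary}[Magic cost]
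Let $\bm\theta$ satisfy $1/2<\theta_{\max}<1/2+\theta_{\min}$. Efficient estimation at $\bm\theta$ by LOCC is possible with $O(N)$ $T$ gates and no ebits. It requires at least $[\kappa(\bm\theta)-o(1)]N$ $T$ gates at each node, even if the other node is unrestricted and $o(N)$ ebits are provided.
\end{corollary}

\subsection{Higher dimensions}

Now let each copy consist of $n$ qubit pairs, so that the local dimension is $d=2^n$ and the labels lie in $V_n=\F_2^{2n}$. Equations~\eqref{eq:fourier} and~\eqref{eq:parseval} hold with $d^{-2}$ in place of $1/4$, Eq.~\eqref{eq:local} is unchanged, and Lemma~\ref{lem:reduction} holds with $m=nN+\nu$. We estimate all $d^2$ weights near the isotropic state
\begin{equation}
\rho_f=f\,\Psi_0^{\otimes n}+(1-f)\frac{\Id}{d^2},\qquad 0<f<1 .
\end{equation}

\begin{theorem}[Isotropic states]
\label{thm:iso}
Let $\Ra_n(f)$ be the infimum of the local asymptotic risk at $\rho_f$ over $o(N)$-stabilizer protocols. Then
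\begin{equation}
\label{eq:iso}
\lim_{n\to\infty}\Ra_n(f)=f(1-f)+\frac{(1-f)^2}{\min\{f,1-f\}} .
\end{equation}
For each sufficiently large $n$, LOCC with $O(N)$ $T$ gates and no ebits achieves $\Ra=v$, which tends to $1-f^2$.
\end{theorem}

\begin{proof}
In this proof, $o(1)$ refers to $n\to\infty$ at fixed $f$, taken after $N\to\infty$.

\emph{Lower bound.} Choose $q_1,\dots,q_{2n+1}\in V_n$ that span $V_n$ and label pairwise anticommuting Pauli operators, for example $2n$ Majorana operators and their product. They satisfy $\sum_c\sym{q_c}{a}\sym{q_c}{a'}=\sym{a}{a'}$. To see this, take $a=q_i$ and $a'=q_j$: the sum has $2n$ nonzero terms if $i=j$ and $2n-1$ otherwise.

For each copy, let $G$ specify the whole of $V_n$ with probability $d^2\theta_{\min}$ and a single label otherwise. Then $\E\dim U=2nNd^2\theta_{\min}$, and Lemma~\ref{lem:variance} gives
\begin{equation}
\sum_c\E\var(S_{q_c}|Y,G)\ge2W,
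\end{equation}
where $W=nN(2d^2\theta_{\min}-1)-\nu$. The same holds for every image of the $q_c$ under the symplectic group, which is transitive on nonzero labels. Averaging over the group and using Parseval's identity yields
\begin{equation}
\sum_a\E\var(X_a|Y,G)\ge\frac{2(1-d^{-2})}{2n+1}\,W .
\end{equation}
The term $a=0$ is at most $\E\var(X_0|G)\le N/d^2$. At $\rho_f$ we have $d^2\theta_{\min}=1-f$. For $A=V_n\setminus\{0\}$ we can therefore take $\ell_A=(1-2f)_+-o(1)$, while $v_A=1-f-o(1)$. For the remaining label we take $\ell_{\{0\}}=0$, with $v_{\{0\}}=f(1-f)+o(1)$. Equation~\eqref{eq:local} gives the lower bound in Eq.~\eqref{eq:iso}.

\emph{Upper bound.} Consider the states whose weights are within $\ell_1$ distance $1/n$ of those of $\rho_f$. A \emph{test} of a copy consists of $k=\lceil n^{1/3}\rceil$ uniformly random, linearly independent, commuting queries. The copy passes if all answers are zero. The label $0$ always passes, and every other label passes with the same probability $\beta\le2^{-k}$.

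Out of $K$ tested copies, $[f+o(1)]K$ pass, and at most $2^{1-k}K$ of these have a nonzero label, except with probability exponentially small in $K$. Each passing copy retains at least $n-k$ qubit pairs, which are perfect if its label was $0$. The string of the retained pairs thus lies in a list with $\log_2|\mathcal L|\le K+2^{2-k}nK$, and (H) extracts $[f-o(1)]nK$ ebits.

The nodes first apply this to $\lceil n^{-1/3}N\rceil$ copies and obtain more than $kN$ ebits. With one ebit per query, they test the other copies without disturbing them: each node applies its Pauli operator controlled on its half of the ebit and measures that half in the $x$ basis. The passing copies yield $[f-o(1)]nN$ ebits. These suffice to teleport and measure in the Bell basis a fixed number $N'=[\min\{f,1-f\}-o(1)]N$ of failing copies.

The labels of the failing copies are independent samples of $\bm\mu$, the law $\bm\theta$ conditioned on $a\ne0$, and they are independent of the number of failures. Let $\hat{\bm\mu}$ be the empirical law of the $N'$ measured labels. Let $\hat w$ be the fraction of failures in the second stage divided by $1-\beta$. This is an unbiased estimate of $1-\theta_0$ with variance $[f(1-f)+o(1)]/N$. Set $\hat\theta_0=1-\hat w$ and $\hat\theta_a=\hat w\hat\mu_a$ for $a\neq0$. Up to terms exponentially small in $N$,
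\begin{equation}
R=(1+|\bm\mu|^2)\var\hat w+\frac{(1-|\bm\mu|^2)\,\E\hat w^2}{N'} .
\end{equation}
Since $|\bm\mu|^2=o(1)$, this matches Eq.~\eqref{eq:iso}.

Finally, for fixed $n$ the proof of Theorem~\ref{thm:upper} applies with $d^2-1$ values of $p$ in place of three and with constants that depend on $n$. Testing and hashing $\lceil N/L\rceil$ copies, as above, replaces (D).
\end{proof}

In this limit, magic lowers the risk exactly when $f<1/2$. It does so by the factor $(1-f+f^2)/(f+f^2)$, which diverges as $f\to0$.

\section{Discussion}

We have shown that collective parity checks are strictly weaker than general LOCC for Bell diagonal state estimation. For Werner states with $1/2<F<5/8$, either restriction is harmless on its own: a global Clifford circuit meets the quantum Cram\'er-Rao bound, and LOCC meets it asymptotically. Together the two restrictions leave a constant-factor gap, and closing it takes $\Theta(N)$ $T$ gates at each node.

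Magic also changes the value of preshared entanglement. By Corollary~\ref{cor:minimax}, a stabilizer node gains from each ebit, in the worst case, exactly as much as from two additional copies. It needs $N-o(N)$ ebits to match Bell state measurements on all states. With $O(N)$ $T$ gates, $o(N)$ ebits are enough.

The lower bound of Eq.~\eqref{eq:finite} holds for every $N$, and it applies to any estimator built from recurrence, hashing, or syndrome data, such as that of Ref.~\cite{Casapao2024}, with Eq.~\eqref{eq:vt} covering biased estimates. The protocol of Theorem~\ref{thm:upper} is only asymptotic. We have not optimized its convergence or the constant in its gate count.

For qubits, we have not determined the full set of states on which stabilizer protocols are efficient. They fail when $\kappa>0$ and succeed when the entropy is below one bit, which leaves the Werner states with $5/8\le F\lesssim0.81$ undecided. The two criteria meet in large dimension by Theorem~\ref{thm:iso}. Extending the qubit lower bound would call for a version of Lemma~\ref{lem:variance} for nonuniform distributions on a coset.

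\end{document}
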